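# A note on the duality gap of *p*-th power Lagrangians for indefinite quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Luo [Optimization 61 (2012)] proved that the $p$-th power Lagrangians have global saddle points for large $p$. Their hypotheses include a multiplier shared by all global solutions, a strong second-order condition and a separation condition. We determine what remains true without these hypotheses, for a quadratic objective bounded below on a polyhedron and affine constraints with a Slater point. If no multiplier is shared, the duality gap has order $1/p$. If one is shared, the gap is either exponentially small (possibly zero) or has the exact order of one function in an explicit infinite list. The list runs from $p^{-2}$ to $p^{-5}$ and includes $p^{-4}$, $p^{-11/3}$ and $p^{-3}\ln^2p$. Every rate in it is attained on a box, by a problem whose two global solutions share a multiplier and satisfy the classical second-order sufficient condition.

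**Keywords:** indefinite quadratic programming; $p$-th power Lagrangian functions; duality gap; saddle points; copositivity

**AMS Subject Classifications:** 90C20; 90C26; 90C46

## 1. Introduction

We study the quadratic program

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le b_i,\ \ i=1,\dots,m,\quad x\in X,$$

where $f$ is a possibly indefinite quadratic function, the $g_i$ are affine, and $X\subseteq\mathbb R^n$ is a polyhedron that may be unbounded. As usual for power transformations, $g_i\ge0$ on $X$ and $b_i>0$. The optimal value is denoted by $f^*$.

For $f>0$ on $X$, the $p$-th power Lagrangian of Li [6] and its partial version due to Xu [14] are

$$L_1(x,\mu,p)=[f(x)]^p+\sum_{i=1}^m\mu_i\big([g_i(x)]^p-b_i^p\big),\tag{1}$$

$$L_2(x,\mu,p)=f(x)+\sum_{i=1}^m\mu_i\big([g_i(x)]^p-b_i^p\big).\tag{2}$$

With $d_\nu(p)=\sup_{\mu\ge0}\inf_{x\in X}L_\nu(x,\mu,p)$, their duality gaps, expressed in the units of $f$, are

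$$\Gamma_1(p)=\frac{(f^*)^p-d_1(p)}{p(f^*)^{p-1}},\qquad \Gamma_2(p)=f^*-d_2(p).\tag{3}$$

A global saddle point forces the corresponding gap to vanish.

Li and Sun [7,8] obtained global saddle points for smooth problems with compact $X$ and a unique global solution. Wu and Luo [13] removed these two restrictions and applied their theorem to indefinite quadratic programs on a box. They kept a second-order condition and a separation condition on the constraints with zero multipliers. They also required all global solutions to share a multiplier, and asked what happens otherwise.

Later, Wang, Liu and Qu [12] and Dolgopolik [1] gave necessary and sufficient conditions for saddle points of broad classes of augmented Lagrangians. It is noted in [1] that Lagrangians such as (2) need extra hypotheses, because their penalty term disappears with the multiplier. The effect of disjoint multiplier sets is discussed in [2]. Exactness of norm penalties for mixed-integer convex quadratic programs is proved in [4]. To our knowledge, the order of the gaps (3) in the absence of a saddle point has not been determined.

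In this article we find all the polynomial orders that occur for $(P)$ when $f$ is bounded below on $X$ and Slater's condition holds. A shared multiplier alone guarantees a gap of $O(p^{-2})$, and this cannot be improved. At the other end, a gap that is $o(p^{-5})$ must be exponentially small, and the exponent 5 cannot be improved either. The four fastest polynomial rates are $p^{-5}$, $p^{-4}$, $p^{-11/3}$ and $p^{-10/3}$.

The proof starts from the standard piecewise quadratic description of the perturbation function. Its repeated square roots follow the pattern of facial reduction error bounds, due to Sturm [11]; see also [9]. Here they interact with the curvature of the perturbation function, which produces two-parameter families of exponents and the logarithms.

## 2. Main results

**Assumption 2.1** $\inf_{x\in X}f(x)>0$, and some $\bar x\in X$ satisfies $g_i(\bar x)<b_i$ for all $i$.

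For statements about $L_2$ alone, it suffices that $f$ be bounded below on $X$, since a constant may be added to it. Global solutions exist by the Frank–Wolfe theorem [3]: a quadratic function bounded below on a nonempty polyhedron attains its minimum there.

We call $\lambda\in\mathbb R^m_+$ a *common multiplier* if, at every global solution $\hat x$,

$$\lambda^T(g(\hat x)-b)=0,\qquad \Big[\nabla f(\hat x)+\sum_i\lambda_i\nabla g_i(\hat x)\Big]^T(x-\hat x)\ge0\quad\forall x\in X .$$

For comparison we recall [13, Theorems 2.6 and 2.8], specialized to $(P)$.

**Theorem 2.2** *Let $\inf_Xf>0$, and let $\{x\in X: f(x)\le f^*+\epsilon,\ g_i(x)\le b_i+\epsilon\ \forall i\}$ be bounded for some $\epsilon>0$. Suppose that there is a common multiplier, with support $J$, such that:*

*(i) at each global solution, $\nabla^2f$ is positive definite on the directions tangent to $X$ and orthogonal to $\nabla f$ and to $\nabla g_i$, $i\in J$;*

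*(ii) for some $\epsilon_1,\epsilon_2>0$, we have $f(x)>f^*+\epsilon_1$ whenever $x\in X$ satisfies $g_i(x)\le b_i+\epsilon_2$ for $i\in J$ and violates a constraint outside $J$.*

*Then $L_1$ and $L_2$ have global saddle points for all large $p$.*

Put $\alpha_k=1-2^{-k}$. A *rate* is any of the functions

$$p^{-2},\qquad p^{-1-\frac{2}{\alpha_j+\alpha_k}},\qquad p^{-1-\frac{1+\alpha_k}{\alpha_j+\alpha_k}},\qquad \frac1p\Big(\frac{\ln p}{p}\Big)^{1/\alpha_k},\tag{4}$$

with integers $j\ge0$ and $k\ge1$. For large $p$, each lies between $p^{-5}$ and $p^{-2}$.

Throughout, $p$ is sufficiently large. The letters $C$ and $\kappa$ denote positive constants that depend only on the problem and may change from line to line. We write $A\lesssim A'$ for $A\le CA'$, and $A\asymp A'$ when $A\lesssim A'\lesssim A$.

**Theorem 2.3** *Under Assumption 2.1, exactly one of the following holds.*

*(a) There is no common multiplier, and $\Gamma_1(p)\asymp\Gamma_2(p)\asymp1/p$.*

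*(b) There is a common multiplier, and $\Gamma_1(p)\asymp\Gamma_2(p)\asymp R(p)$ for one of the rates $R$ in (4).*

*(c) There is a common multiplier, and $0\le\Gamma_1(p)\le\Gamma_2(p)\lesssim e^{-\kappa p}$.*

**Theorem 2.4** *For each rate $R$ in (4) there is a problem $(P)$ satisfying Assumption 2.1, with $X$ a box, such that $\Gamma_1(p)\asymp\Gamma_2(p)\asymp R(p)$. It has a common multiplier and exactly two global solutions. At both, $d^T\nabla^2f\,d>0$ for every nonzero feasible direction $d$ with $\nabla f^Td=0$.*

Theorem 2.4 is proved in Section 3. We first prepare the proof of Theorem 2.3.

After scaling $f$, we may assume $f^*=1$. Let $\|\cdot\|$ be the $\ell_1$ norm, $\mathbf 1$ the vector of ones, and $|r|$ the componentwise absolute value of $r$. Set $u_i(x)=g_i(x)/b_i-1$ and

$$v(z)=\inf\{f(x)-1: x\in X,\ u(x)\le z\},\qquad \psi(t)=\frac{(1+t)^p-1}{p}\quad(t\ge-1).$$

Then $v$ is nonincreasing, $v\ge-1$ and $v(0)=0$. From now on multipliers refer to the constraints $u(x)\le0$, and $\Lambda$ is the set of common multipliers. Define

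$$G_1(z,w)=\psi(v(z))+\sum_iw_i\psi(z_i),\qquad G_2(z,w)=v(z)+\sum_iw_i\psi(z_i).$$

Since $\psi$ is increasing, rescaling $\mu$ gives

$$\Gamma_\nu(p)=-\sup_{w\ge0}\ \inf_{z\ge-\mathbf 1}G_\nu(z,w),\qquad\nu=1,2.\tag{5}$$

Put $\hat t=\max\{t,-2/p\}$. Bernoulli's inequality gives $(1+t)^{p/2}\ge1+p\hat t/2\ge0$. Together with $1+t\le e^t$, this yields

$$\hat t+\frac p4\hat t^{\,2}\le\psi(t)\le\frac{e^{pt}-1}{p}.\tag{6}$$

In particular $\psi(t)\ge t$, so $0\le\Gamma_1\le\Gamma_2$. Taking $\hat z$ componentwise, we also obtain

$$G_2(z,w)\ge v(\hat z)+w^T\hat z+\frac p4\sum_iw_i\hat z_i^2.\tag{7}$$

**Lemma 2.5** *There is a finite family of nonzero polyhedral cones covering $\mathbb R^m$, each contained in a closed orthant, with the following properties. Each cone $K$ carries a linear form $\ell_K$ and a symmetric bilinear form $B_K$ such that, for $z$ near $0$,*

$$v(z)=\min_{K\ni z}\,\big[\ell_K(z)+B_K(z,z)\big].\tag{8}$$

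*A vector $w\ge0$ belongs to $\Lambda$ if and only if $\ell_K(z)+w^Tz\ge0$ on every $K$. In that case*

$$v(z)\ge-w^Tz-C\|z\|^2\quad\forall z\in\mathbb R^m.\tag{9}$$

**Proof** Write the system $x\in X$, $u(x)\le z$ as $Dx\le d(z)$, with $d$ affine. For a set $I$ of rows, consider the linear conditions

$$D_Ix=d_I(z),\qquad\nabla f(x)\in\operatorname{range}D_I^T.\tag{10}$$

Let $\Pi_I$ be the polyhedron of pairs $(x,z)$ satisfying (10) and $Dx\le d(z)$, and let $\Delta_I$ be its projection onto $z$.

Two solutions of (10) with the same $z$ satisfy $f(x)-f(x')=\frac12(\nabla f(x)+\nabla f(x'))^T(x-x')=0$. Where (10) is solvable, it has a solution affine in $z$. Hence $f(x)-1=h_I(z)$ on $\Pi_I$ for some quadratic polynomial $h_I$. A finite value $v(z)$ is attained, and a minimizer satisfies (10) with its active set. Therefore $v(z)=\min\{h_I(z):z\in\Delta_I\}$.

Moving a global solution towards $\bar x$ shows that $v(z)\le C\|z\|$ near $0$. So near $0$ only those $I$ with $0\in\Delta_I$ and $h_I(0)=0$ matter. Each such $\Delta_I$ coincides locally with a polyhedral cone. Intersecting these cones with the orthants gives (8).

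Let $w\in\Lambda$, and let $(x,z)\in\Pi_I$ for one of these $I$. By Hoffman's bound [5], the distance to a nonempty polyhedron is at most a constant times the residual of its defining system. So there is $(\hat x,0)\in\Pi_I$ with $\|x-\hat x\|\le C\|z\|$. The point $\hat x$ is a global solution, whence

$$h_I(z)=f(x)-f(\hat x)\ge-w^Tu(x)-C\|z\|^2\ge-w^Tz-C\|z\|^2.$$

Scaling $z$ to zero gives $\ell_K(z)+w^Tz\ge0$ on $K$.

Conversely, these inequalities give (9) near $0$, and then everywhere because $v\ge-1$. Let $\hat x$ be a global solution. If $u_i(\hat x)<0$, then $v(-se_i)=0$ for small $s>0$, and (9) forces $w_i=0$. For $x\in X$, apply (9) with $z=u(x)-u(\hat x)\ge u(x)$. This gives

$$f(x)-f(\hat x)+w^T(u(x)-u(\hat x))\ge-C\|x-\hat x\|^2,$$

which implies the stationarity condition. Thus $w\in\Lambda$. ∎

In each cone fix finitely many generators of norm one, called its *basic rays*. For every nonempty set $T$ of them, fix a minimizer $r_T$ of $B_K(r,r)$ over the convex hull of $T$. We call all the $r_T$ *rays*; the basic rays are among them. Each ray is labelled by its cone and its set $T$, so we may drop the subscript $K$.

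Since a cone lies in an orthant, all rays have norm one. For the same reason, any combination $t=\sum s_rr$ of rays of one cone with $s_r\ge0$ satisfies

$$\sum_rs_r=\|t\|,\qquad\sum_iw_it_i^2\ge\kappa\sum_r(w^T|r|)\,s_r^2\quad(w\ge0).\tag{11}$$

**Lemma 2.6** *Partition the basic rays of a cone into sets $\mathcal L$ and $H$. Suppose that $B(r_T,r_T)\ge0$ for all nonempty $T\subseteq\mathcal L$. Then every $t$ in the cone can be written as $\sum_{r\in Z\cup Y\cup H}s_rr$ with $s_r\ge0$, where $Y\subseteq\mathcal L$, the set $Z$ consists of rays $r=r_T$ with $T\subseteq\mathcal L$ and $B(r,r)=0$, and*

$$B(t,t)\ge\kappa\sum_{r\in Y}s_r^2-C\sum_{q\in H}s_q^2-C\sum_{\substack{r\in Z,\ q\in H\\ B(r,q)<0}}s_rs_q.\tag{12}$$

**Proof** Expand $t$ in basic rays, $t=t_{\mathcal L}+t_H$, and let $T\subseteq\mathcal L$ be the set of rays with positive coefficient. If $B(r_T,r_T)=0$, subtract from $t_{\mathcal L}$ the largest multiple of $r_T$ that keeps the coefficients nonnegative. This shrinks $T$.

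Repeating the step gives $t_{\mathcal L}=t_Z+t_Y$, where $Y$ is empty or $B(r_Y,r_Y)>0$. Thus $B(t_Y,t_Y)\ge\kappa\sum_Ys_r^2$.

The form $B$ is copositive on the cone generated by $\mathcal L$, so each zero $r\in Z$ satisfies $B(r,\cdot)\ge0$ on that cone. Consequently

$$B(t,t)\ge B(t_Y,t_Y)+2B(t_Y,t_H)+B(t_H,t_H)+2B(t_Z,t_H).$$

Applying the arithmetic–geometric mean inequality to the second term gives (12). ∎

For a ray $r$, define the affine functions

$$\sigma_r(w)=\ell(r)+w^Tr,\qquad\omega_r(w)=|\ell(r)|+w^T|r|.$$

Note that $|\sigma_r(w)|\le\omega_r(w)$ for $w\ge0$, and that $\Lambda=\{w\ge0:\sigma_r(w)\ge0\ \forall r\}$. Let $\chi_r=1$ if $B(r,r)>0$, and $\chi_r=0$ otherwise. For $c>0$ put

$$\Omega(c)=\Big\{w\ge0:\ \sigma_r(w)\ge-\sqrt{c\,\big(c+\omega_r(w)+\chi_r/p\big)}\ \text{ for all rays }r\Big\}.$$

**Lemma 2.7** *The sets $\Omega(c)$ are closed, convex, and uniformly bounded when $c$ is bounded. If $\inf_zG_1(z,w)\ge-c/p$ and $w\ge0$, then $w\in\Omega(Cc)$.*

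**Proof** Convexity follows from concavity of the square root. Write $-\mathbf 1=\sum s_rr$ within one cone. For $w\in\Omega(c)$,

$$\|w\|=\sum_r s_r\big(\ell(r)-\sigma_r(w)\big)\le C\sqrt{1+\|w\|},$$

which gives boundedness.

Now let $\inf_zG_1(z,w)\ge-c/p$. By (6) and (8), every $t$ in a cone with $\|t\|\le2\ln p$ satisfies

$$-c\le e^{\ell(t)+B(t,t)/p}-1+\sum_iw_i(e^{t_i}-1).\tag{13}$$

For $t=sr$ with $0<s\le1$, this gives $-c\le s\sigma_r(w)+Cs^2(\omega_r(w)+\chi_r/p)$. Take $s^2=c/(c+\omega_r(w)+\chi_r/p)$. ∎

When $\Lambda\ne\emptyset$, fix $w^0$ in its relative interior, and call a ray *tight* if $\sigma_r(w^0)=0$. A tight ray satisfies $|\ell(r)|\le (w^0)^T|r|$. Define the following functions of $(c,p)$:

$$W_r=c+\max_{\Omega(c)}\omega_r,\qquad E_r=\sqrt{c\,(W_r+\chi_r/p)},\qquad S_r=E_r+\max_{\Omega(c)}\sigma_r.$$

Let $\bar w\in\Omega(c)$ be the average of $w^0$ and of one maximizer for each of these maxima. Since $\sigma_r\ge-E_r$ on $\Omega(c)$,

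$$\bar w\ge\kappa w^0,\qquad c+\omega_r(\bar w)\ge\kappa W_r,\qquad\sigma_r(\bar w)\ge\kappa S_r-2E_r.\tag{14}$$

**Lemma 2.8** *Let $\Lambda\neq\emptyset$ and $0<c\le1$.*

*(a) $W_r$ and $S_r$ are bounded and nondecreasing in $c$. They change by at most a constant factor when $c$ or $p$ does.*

*(b) If $\omega_r(w^0)=0$, then $W_r\lesssim\sqrt c$. If $r$ is tight, then $S_r\lesssim\sqrt c$.*

*(c) There is an integer $N$ such that each $W_r$ and each $S_r$ is within a constant factor of one of the monomials*

$$c,\qquad c^{\alpha_k}\ \ (0\le k\le N),\qquad(pc)^{\alpha_k}/p\ \ (1\le k\le N).\tag{15}$$

*The monomial may depend on $(c,p)$, but $N$ and the constant do not.*

**Proof** (a) Boundedness and monotonicity are clear. Let $A\ge1$ and $w\in\Omega(Ac)$, and put $w'=w^0+(w-w^0)/A$. Then $\sigma_r(w')\ge\sigma_r(w)/A$ and $\omega_r(w')\ge\omega_r(w)/A$, so $w'\in\Omega(c)$. Hence replacing $c$ by $Ac$ multiplies $W_r$ and $S_r$ by at most $A$. For the dependence on $p$, use $\Omega_{p'}(c)\subseteq\Omega_p(c)\subseteq\Omega_{p'}(Ac)$, valid for $p\le p'\le Ap$.

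(b) Consider the polyhedron $\Omega'=\{w\ge0:\sigma_q(w)\ge-E_q\ \forall q\}$, which contains $\Omega(c)$. If $w\in\Omega'$, then $(w+\bar w)/2\in\Omega(Cc)$ by (14). Using (a), $\omega_r(\bar w)\ge0$ and $\sigma_r(\bar w)\ge-E_r$, we get

$$W_r\asymp c+\max_{\Omega'}\omega_r,\qquad S_r\asymp E_r+\max_{\Omega'}\sigma_r.$$

Let $y$ be $\omega_r$ or $\sigma_r$. Linear programming duality gives

$$\max_{\Omega'}y=\min_\pi\Big(\beta_\pi+\sum_q\pi_qE_q\Big),\tag{16}$$

where $\pi\ge0$ runs over the finitely many vertices of the dual feasible set. Neither these vertices nor the numbers $\beta_\pi$ depend on $(c,p)$.

The same duality with every $E_q$ replaced by zero gives $\min_\pi\beta_\pi=\max_\Lambda y\ge0$. If $y(w^0)=0$, then $y$ vanishes on $\Lambda$, so some $\beta_\pi$ is zero. As $E_q\lesssim\sqrt c$, part (b) follows.

(c) By (16), each $W_r$ and each $S_r$ has the order of $1$, $c$, $\sqrt{c/p}$, or $\sqrt{cW_q}$ for some ray $q$. In the last case, apply the same statement to $W_q$, and continue.

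After a bounded number of steps, either one of the first three cases occurs or a ray $q$ is repeated. A repetition gives $W_q/c\asymp(W_q/c)^{2^{-l}}$ with $l\ge1$, hence $W_q\asymp c$. Finally, the map $y\mapsto\sqrt{cy}$ fixes $c$ and raises the index $k$ by one in each family of (15). ∎

**Proof of Theorem 2.3** We proceed through five claims.

**Claim 2.1** *If $\Lambda=\emptyset$, then (a) holds.*

If $p\Gamma_1(p)\to0$ along a sequence, Lemma 2.7 provides a bounded sequence of multipliers whose limit points lie in $\Lambda$. Hence $\Gamma_1\gtrsim1/p$. On the other hand, (8) and $v\ge-1$ give $v(z)\ge-C\|z\|$ for all $z$. Then (7) with $w=\mathbf 1$ gives $\Gamma_2\lesssim1/p$.

From now on $\Lambda\ne\emptyset$. An *obstruction* is a pair $(r,q)$ of rays of the same cone, possibly equal, such that

$$\omega_r(w^0)=0,\qquad q\text{ is tight},\qquad B(r,r)\le0,\qquad B(r,q)<0.$$

**Claim 2.2** *If there is no obstruction, then (c) holds.*

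For small $z$, take a cone attaining (8), and let $\mathcal L$ consist of its basic rays with $\omega_r(w^0)=0$. Every ray $r=r_T$ with $T\subseteq\mathcal L$ also has $\omega_r(w^0)=0$ and is tight. Since $(r,r)$ is not an obstruction, $B(r,r)\ge0$. So Lemma 2.6 applies to $z$, and

$$v(z)+(w^0)^Tz=\sum_r\sigma_r(w^0)s_r+B(z,z).$$

For a non-tight $q$, the terms of (12) containing $s_q$ total at least $-C\|z\|s_q$, and $\sigma_q(w^0)s_q$ absorbs them. This accounts for the whole last sum in (12). A tight $q\in H$ has $(w^0)^T|q|>0$. By (11), therefore,

$$v(z)+(w^0)^Tz\ge-C\sum_iw_i^0z_i^2\quad\text{near }0.$$

By (7), there is $\delta>0$ such that $G_2(z,w^0)\ge0$ whenever $z\le\delta\mathbf 1$. Put $w=w^0+p^2(1+\delta)^{-p}\mathbf 1$. Since $\psi\ge-1/p$, such $z$ satisfy $G_2(z,w)\ge-mp(1+\delta)^{-p}$. If instead some $z_i>\delta$, then $w_i\psi(z_i)\ge p/2$, and $G_2(z,w)\ge0$. This proves the claim.

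Suppose now that obstructions exist, and define

$$\Theta(c,p)=\min_{\text{obstructions }(r,q)}\ \max\Big\{p\sqrt{W_r(W_r+W_q)},\ \frac{pS_q}{\ln p}\Big\}.$$

This function is nondecreasing in $c$ and changes by at most a constant factor when $c$ or $p$ does. By Lemma 2.8(b),

$$pc\le\Theta(c,p)\lesssim pc^{1/4}.\tag{17}$$

**Claim 2.3** *If $p\Gamma_1(p)<c\le p^{-1/2}$, then $\Theta(c,p)\gtrsim1$.*

Choose $w\ge0$ with $\inf_zG_1(z,w)\ge-c/p$, and let $(r,q)$ be an obstruction. Then $\ell(r)=0$. Take

$$t=\tau r+sq,\qquad 1\le\tau\le\ln p,\quad 0<s\le s_0,$$

where the constant $s_0\le1$ is so small that $B(t,t)\le-\tau s|B(r,q)|$. Then

$$e^{\ell(t)+B(t,t)/p}-1\le s\ell(q)+Cs^2|\ell(q)|-\kappa\tau s/p.$$

By convexity of the exponential,

$$e^{t_i}-1\le\tfrac12(e^{2\tau r_i}-1)+\tfrac12(e^{2sq_i}-1)\le e^{2\tau}|r_i|+sq_i+Cs^2|q_i|.$$

So (13) gives

$$\kappa\tau s/p\le c+e^{2\tau}\omega_r(w)+s\sigma_q(w)+Cs^2\omega_q(w)\lesssim e^{2\tau}W_r+sS_q+s^2W_q,$$

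where the last step uses Lemmas 2.7 and 2.8(a). Choose $s=s_0\sqrt{W_r/(W_r+W_q)}$ and write $\theta=p\sqrt{W_r(W_r+W_q)}$. We obtain

$$\tau\lesssim pS_q+e^{2\tau}\theta\qquad(1\le\tau\le\ln p).\tag{18}$$

We must show that $\theta\gtrsim1$ or $pS_q\gtrsim\ln p$. By (18) with $\tau=1$, it suffices to treat the case $1\lesssim pS_q\le\ln p$.

By Lemma 2.8, both $\theta$ and $S_q$ have the order of monomials in $c$ and $p$. The exponent of $c$ is nonnegative for $\theta$ and positive for $S_q$. Eliminating $c$ gives $\theta\asymp(pS_q)^\gamma p^\beta$, where $\gamma\ge0$ and $(\gamma,\beta)$ belongs to a fixed finite set.

If $\beta\ge0$, then $\theta\gtrsim1$. If $\beta<0$, then $\theta\le p^{\beta/2}$, and (18) with $\tau=\min\{1,|\beta|/8\}\ln p$ gives $pS_q\gtrsim\ln p$.

**Claim 2.4** *There are constants $M$ and $C_0\ge1$ such that $p^{-5}\le c\le p^{-1/2}$ and $\Theta(c,p)\ge M$ imply $p\Gamma_2(p)\le C_0c$.*

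Take $w=\bar w+c\mathbf 1$. By (14), tight rays satisfy

$$w^T|r|\ge\kappa W_r,\qquad\sigma_r(w)\ge\kappa S_r-3E_r.$$

Non-tight rays satisfy $\sigma_r(w)\ge\kappa$, because $S_r\ge\sigma_r(w^0)>0$ and $E_r\lesssim\sqrt c$.

If some $z_i>14\ln p/p$, then $w_i\psi(z_i)\ge p^{-6}(p^7-1)$, and $G_2(z,w)\ge0$. Otherwise $t=p\hat z$ satisfies $\|t\|\le C\ln p$. Take a cone attaining (8) at $\hat z$. Let $\mathcal L$ consist of its basic rays with $W_r<M_0/p$, where $M_0$ is a constant chosen below.

By the triangle inequality, every ray $r=r_T$ with $T\subseteq\mathcal L$ also has $W_r<M_0/p$. For large $p$ this forces $\omega_r(w^0)=0$, so $r$ is tight. If $B(r,r)<0$, then $(r,r)$ is an obstruction with $S_r\le2W_r$, and $\Theta\le2M_0$. We exclude this by requiring $M>2M_0$. Thus Lemma 2.6 applies to $t$.

Insert (11) and (12) into (7). For a non-tight $q$, the negative terms containing $s_q$ total at least $-Cs_q\ln p/p$, and $\sigma_q(w)s_q$ absorbs them. We are left with

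$$pG_2(z,w)\ge\sum_r\big(\kappa S_rs_r+\kappa W_rs_r^2-3E_rs_r\big)+\frac\kappa p\sum_{r\in Y}s_r^2-\frac Cp\sum_{q\in H}s_q^2-\frac Cp\sum_{(r,q)}s_rs_q.$$

Here only tight rays of the representation appear, the last sum runs over obstructions in $Z\times H$, and $\kappa,C$ do not depend on $M_0$ or $M$.

Next use

$$3E_rs_r\le\frac\kappa2\Big(W_r+\frac{\chi_r}p\Big)s_r^2+\frac{9c}{2\kappa}.$$

On $Z$ we have $\chi_r=0$. On $Y$ the term containing $\chi_r$ is covered by the second sum. On $H$ we have $1/p\le W_q/M_0$. Fixing $M_0$ large enough, we obtain

$$pG_2(z,w)\ge\sum_r\Big(\kappa S_rs_r+\frac\kappa4W_rs_r^2\Big)-\frac Cp\sum_{(r,q)}s_rs_q-Cc.$$

Each pair in the last sum has $W_r\le W_q$. Since $\Theta\ge M$, either $p\sqrt{2W_rW_q}\ge M$ or $pS_q\ge M\ln p$. As $s_r\le C\ln p$, these give, respectively,

$$\frac{s_rs_q}p\le\frac{W_rs_r^2+W_qs_q^2}M\qquad\text{or}\qquad\frac{s_rs_q}p\le\frac{CS_qs_q}M.$$

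For $M$ large, the first sum therefore absorbs the second, and $pG_2(z,w)\ge-Cc$.

**Claim 2.5** *There is a finite set of rates such that $c\le1$ and $\Theta(c,p)\asymp1$ imply $c\asymp pR(p)$ for some $R$ in that set.*

By (17), $pc\lesssim1$. So the monomials of the first and third kinds in (15) are $O(1/p)$. Take an obstruction attaining $\Theta$. There are two cases.

*Case 1:* $S_q\asymp\ln p/p$. Then $S_q\asymp c^{\alpha_k}$ with $k\ge1$, which gives the fourth rate in (4).

*Case 2:* $W_rW'\asymp p^{-2}$, where $W'=\max\{W_r,W_q\}$. Then $W_r\lesssim1/p\lesssim W'$. If $W'$ is of the first or third kind, then $c\asymp1/p$, which gives the rate $p^{-2}$.

Otherwise $W'\asymp c^{\alpha_j}$, and $W_r$ has the order of $c^{\alpha_k}$, $(pc)^{\alpha_k}/p$ or $c$, with $k\ge1$. The first two possibilities give the second and third rates in (4). The last gives the second rate again, because $\alpha_j+1=2\alpha_{j+1}$.

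We can now finish the proof. Put $c_\nu(p)=p\Gamma_\nu(p)$. Claim 2.4 with $c=M/p$, Claim 2.3 and (17) show that

$$p^{-4}\lesssim c_1(p)\le c_2(p)\lesssim p^{-1}.$$

The same claims then give $\Theta(2c_1,p)\gtrsim1$ and $\Theta(c_2/(2C_0),p)<M$. Hence $\Theta(c_\nu(p),p)\asymp1$ for $\nu=1,2$.

Let $p\le p'\le2p$. Then also $\Theta(c_1(p'),p)\asymp1$. By monotonicity, $\Theta(\cdot,p)\asymp1$ on the smallest interval containing $c_1(p)$, $c_2(p)$ and $c_1(p')$. By Claim 2.5, this interval is covered by finitely many intervals $[pR(p)/C,\,CpR(p)]$.

The ratio of two distinct rates tends to $0$ or $\infty$. So for large $p$ the covering intervals are disjoint, and one of them contains all three numbers. Since $R(p')\asymp R(p)$, the same rate is selected at $p$ and at $p'$. It is therefore the same for all large $p$, and (b) holds. ∎

We close the section by showing that, under Assumption 2.1, condition (i) and the boundedness hypothesis of Theorem 2.2 can be dropped. Let $(P_J)$ be the relaxation of $(P)$ that keeps $x\in X$ and only the constraints indexed by $J$.

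**Corollary 2.9** *Under Assumption 2.1 the following are equivalent.*

*(a) $L_1$ or $L_2$ has a global saddle point for some $p\ge2$.*

*(b) Both have global saddle points for all large $p$.*

*(c) For some $J$, problem $(P_J)$ has optimal value $f^*$ and a common multiplier whose components are all positive.*

*In particular, (b) holds if $(P)$ has a common multiplier satisfying condition (ii) of Theorem 2.2.*

**Proof** A global saddle point of $L_\nu$ exists exactly when $\inf_zG_\nu(z,w)\ge0$ for some $w\ge0$. So (a) gives a vector $w$, with support $J$ say, such that

$$\psi(f(x)-1)+\sum_{i\in J}w_i\psi(u_i(x))\ge0\quad\forall x\in X.$$

Hence $(P_J)$ has value 1. Each of its solutions has $u_i=0$ for $i\in J$ and minimizes the left-hand side. As $\psi'(0)=1$, the first-order condition gives (c).

If (c) holds, apply (9) to $(P_J)$ and then (7) to obtain (b); the case $J=\emptyset$ is immediate. Clearly (b) implies (a). Finally, under condition (ii), problems $(P)$ and $(P_J)$ have the same global solutions, so (c) holds. ∎

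Inequality (9) is the condition under which Rockafellar's quadratic augmented Lagrangian has a global saddle point [10]. That Lagrangian is therefore exact for every problem in case (b) of Theorem 2.3. The polynomial gaps arise because the penalty weight $pw_i$ in (7) is tied to the multiplier.

## 3. Illustrative examples

In this section we construct problems attaining every rate in (4), and then write out one with the extreme rate $p^{-5}$.

**Example 3.1** A *chain of length* $d\ge1$ has variables $x_1,\dots,x_d,y_1,\dots,y_d\in[0,\frac13]$ and constraints

$$u_i^\pm=-y_i\pm(y_{i+1}-x_i)\le0,\qquad i=1,\dots,d,$$

where $y_{d+1}=0$. We use two types of chain.

- A chain of *type I* has a further variable $x_0\in[0,\frac13]$, a further constraint $u_0^-=x_0-y_1\le0$, and cost $h=y_1-x_0$.
- A chain of *type II* has cost $h=y_1^2$.

Take two chains as in the table below. The second has length $k$, and its data carry primes.

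| Row | Rate $R(p)$ | First chain | Second chain |
|---|---|---|---|
| 1 | $p^{-2}$ | type II, length $j=1$ | type II, $k=1$ |
| 2 | $p^{-1-2/(\alpha_j+\alpha_k)}$, $j\le k$ | type I, length $j+1$ | type I |
| 3 | $p^{-1-(1+\alpha_k)/(\alpha_j+\alpha_k)}$ | type I, length $j+1$ | type II |
| 4 | $p^{-1}(\ln p/p)^{1/\alpha_j}$, $j\ge1$ | type I, length $j$ | type I, $k=j+1$ |

The restriction $j\le k$ in row 2 loses no rate, by symmetry. Let $\mathbf x=(x,x')$ and $\mathbf y=(y,y')$, add a variable $\xi\in[0,1]$, and minimize

$$f=1+h+h'-x_jx_k'+\xi(1-\xi)+\xi\|\mathbf x\|+(1-\xi)\|\mathbf y\|.\tag{19}$$

The norms are linear on the box $X$, so $f$ is quadratic. Each constraint $u\le0$ is entered as $g=1+u\le1$.

**Proof of Theorem 2.4** On $X$ we have $g\ge\frac13$ and $f\ge\frac29$. A Slater point is given by $\mathbf x=0$ and $y_i=y_i'=2^{-i}/3$. So Assumption 2.1 holds.

At feasible points, $h,h'\ge0$, $x_i\le\|y\|$ and $x_i'\le\|y'\|$. Hence $x_jx_k'\le\frac13\min\{\|\mathbf x\|,\|\mathbf y\|\}$, and

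$$f-1\ge h+h'+\xi(1-\xi)+\tfrac23\big(\xi\|\mathbf x\|+(1-\xi)\|\mathbf y\|\big)\ge0.$$

Suppose $f=1$, so that $\xi\in\{0,1\}$. If $\xi=0$, then $\mathbf y=0$ and so $\mathbf x=0$. If $\xi=1$, then $\mathbf x=0$ and $y_1=y_1'=0$, and the constraints $u_i^+\le0$ give $\mathbf y=0$. Thus $f^*=1$, and there are exactly two global solutions.

As they are isolated and $f$ is quadratic, the second-order condition of Theorem 2.4 holds at both. A common multiplier is obtained by giving weight 1 to each constraint $u_0^-$ and weight 0 to all others.

By Theorem 2.3, it remains to prove $\Gamma_2\asymp R$. Write $F=f-1+\sum w\,\psi(u)$, the sum running over all constraints. Given $c\le1/p$, associate with each chain the nonincreasing sequence

$$\rho_i=c^{\alpha_i}\quad\text{(type I)},\qquad\rho_i=(pc)^{\alpha_i}/p\quad\text{(type II)}.$$

In both cases $\rho_{i+1}^2=c\rho_i$ and $\rho_i\ge c$. The relation $c\asymp pR(p)$ is equivalent to $p^2\rho_j\rho_k'\asymp1$ in rows 1–3, and to $\rho_j\asymp\ln p/p$ in row 4.

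**Claim 3.1** $\Gamma_2(p)\gtrsim R(p)$.

Since $R\lesssim p^{-2}$, it suffices to show that if $c\le1/p$ and $F\ge-c/p$ on $X$ for some $w\ge0$, then $c\gtrsim pR(p)$.

In each chain put $V_i=w_i^++w_i^-$ and $D_i=w_i^--w_i^+$. Here we set formally $w_0^+=1$ for type I, and $w_0^\pm=1/(2p)$ for type II.

Let $0\le i<d$ and $0<s\le1$. Evaluate $F$ at $\xi=0$, $x_i=s/p$, and at $\xi=1$, $y_{i+1}=s/p$, with all other variables zero. By (6),

$$-c\le sD_i+s^2V_i,\qquad-c\le-s(D_i+V_{i+1})+s^2(V_i+V_{i+1}).$$

For $i=0$ in type II, the first inequality is trivial. Taking $s=\frac12\sqrt{c/(c+V_i)}$ gives

$$|D_i|+V_{i+1}\lesssim\sqrt{c(c+V_i)}.$$

In type I we have $V_0=2+D_0$, so $V_0\lesssim1$. By induction, in both types,

$$V_i\lesssim\rho_i\quad(i\le d),\qquad|D_i|\lesssim\rho_{i+1}\quad(i<d).\tag{20}$$

Now evaluate $F$ at $\xi=0$, $x_j=s/p$, $x_k'=\tau/p$, where $1\le\tau\le\ln p$. This gives $\tau s/p\le c+sD_j+s^2V_j+e^\tau V_k'$. With $s^2=\rho_k'/(\rho_k'+\rho_j)$, we obtain

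$$\tau\lesssim p|D_j|+e^\tau p\sqrt{\rho_k'(\rho_k'+\rho_j)}.\tag{21}$$

In rows 1–3, (20) gives $|D_j|\lesssim\sqrt{\rho_j\rho_k'}$; in row 1 use $|D_1|\le V_1$. So (21) with $\tau=1$ yields $p^2\rho_k'(\rho_k'+\rho_j)\gtrsim1$. In rows 1 and 2 we have $\rho_k'\le\rho_j$, and the claim follows. In row 3, either $p^2\rho_j\rho_k'\gtrsim1$, as required, or $p\rho_k'\gtrsim1$, which gives the stronger bound $c\gtrsim1/p$.

In row 4, (21) gives $\tau\lesssim p\rho_j+e^\tau p\rho_j^{1+\eta}$, where $\eta=(\alpha_{j+1}-\alpha_j)/(2\alpha_j)\in(0,\frac14]$. If $\rho_j\le\ln p/p$, the choice $\tau=\frac\eta2\ln p$ makes the last term tend to zero. Hence $\rho_j\gtrsim\ln p/p$ in every case.

**Claim 3.2** $\Gamma_2(p)\lesssim R(p)$.

For row 1 this follows from Theorem 2.3, since there is a common multiplier. In rows 2 and 3, choose $c$ so that $p^2\rho_j\rho_k'=4$. In row 4, choose it so that $\rho_j=8\ln p/p$. Then $c\asymp pR(p)=o(1/p)$, and $\rho_1,\rho_1'\le\frac1{12}$.

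In each chain set $w_i^\pm=\rho_i$ for $i\ge1$, and set $w_0^-=1$ in type I. The one exception is the first chain of row 4, where $w_j^\pm=\rho_j\mp\rho_j/2$. For each chain,

$$h+\sum w\,u=-2\sum_{i\ge1}\rho_iy_i\ge-\tfrac16\|y\|,$$

with an additional term $+\rho_jx_j$ in the exceptional chain. We show that $F\ge-Cc/p$ on $X$.

*Case 1:* $\xi\le\frac12$. Put $A=\max\{u_j^-,0\}$ and $A'=\max\{u_k'^{\,-},0\}$. Then $x_j\le A+\|y\|$, $x_k'\le A'+\|y'\|$ and $A'\le\frac13$. Hence

$$x_jx_k'\le x_jA'+\tfrac13\|y'\|\le AA'+\tfrac13\|\mathbf y\|.$$

The term $(1-\xi)\|\mathbf y\|$ in (19) covers all these multiples of $\|\mathbf y\|$. In rows 2 and 3, (6) therefore gives

$$F\ge\frac p4\big(\rho_jA^2+\rho_k'A'^2\big)-AA'\ge0.$$

In row 4 we get $F\ge x_j(\rho_j-A')$, which is nonnegative if $A'\le\rho_j$. If $A'>\rho_j$, then $\rho_k'\ge c\ge p^{-2}$ gives $\rho_k'\psi(A')\ge p^{-3}(p^4-1)$. All other terms of $F$ are bounded below, so again $F\ge0$.

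*Case 2:* $\xi\ge\frac12$. For $w>0$ and $a\ge0$, completing the square in (6) gives

$$w\psi(t)\ge at-\frac{(w-a)^2}{pw}.$$

In each chain, apply this with $a_0^-=1-2\rho_1$ (type I), $a_i^\pm=\rho_i\pm\rho_{i+1}$ for $1\le i<d$, and $a_d^\pm=w_d^\pm$. Every error term is at most $4c/p$.

In $h+\sum a\,u$, the variables $y_i$ with $i\ge2$ cancel. In type I so does $y_1$, while in type II it contributes $y_1^2-2\rho_1y_1\ge-c/p$. Hence

$$h+\sum a\,u\ge-2\rho_1\|x\|-c/p.$$

Since $x_jx_k'\le\frac13\|\mathbf x\|$, we conclude that $F\ge(\frac12-\frac13-\frac16)\|\mathbf x\|-Cc/p=-Cc/p$. ∎

The constant 1 in $f$ and in each $g$ may be replaced by a single new variable in $[1,2]$. Both Lagrangians increase with that variable, so the gaps do not change. The examples then have exactly the form (CQP) treated in [13].

**Example 3.2** Row 2 with $j=0$ and $k=1$ gives the problem

$$\begin{aligned}\min\ \ &1+(y_1-x_0)+(y_1'-x_0')-x_0x_1'+\xi(1-\xi)\\&\quad+\xi(x_0+x_1+x_0'+x_1')+(1-\xi)(y_1+y_1')\\ \text{s.t.}\ \ &1+x_0-y_1\le1,\qquad1\pm x_1-y_1\le1,\\&1+x_0'-y_1'\le1,\qquad1\pm x_1'-y_1'\le1,\end{aligned}$$

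with $\xi\in[0,1]$ and the other six variables in $[0,\frac13]$. Both gaps have order $p^{-5}$.

The proof shows where the exponent comes from. At the solution with $\xi=0$, the term $-x_0x_1'$ demands a weight of order $p^{-2}$ on the last pair of constraints. At the solution with $\xi=1$, that weight causes a multiplier error of the same order. An error $\varepsilon$ in a multiplier of order one costs about $\varepsilon^2/p$ in the dual value.

## 4. Conclusions

We have determined every possible polynomial order of the duality gap of the two $p$-th power Lagrangians, for quadratic programs with a Slater point and an objective bounded below on $X$. If the global solutions share no multiplier, the case raised in [13], there is no saddle point and the gap has order $1/p$. A common multiplier together with the separation condition gives saddle points without any second-order hypothesis. A common multiplier alone gives only $O(p^{-2})$, even under the classical second-order sufficient condition, and each rate in (4) occurs.

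The constants in our estimates depend on the problem, and we have not bounded them in terms of its data. It also remains to find the corresponding list of rates when the constraints are quadratic.
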